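# Sharp Bounds on Randomized Cardinality Robustness in the Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a zero-sum game played on a knapsack instance. Alice announces a probability distribution on the feasible solutions, and Bob replies with a cardinality $k$. Alice receives the expected profit of the best $k$ items of her solution, divided by the optimal profit attainable with at most $k$ items. The payoff that she can guarantee is the *robustness* of her strategy. Kobayashi and Takazawa (2017) proved that the optimal worst-case robustness lies between $\Omega(1/\log q)$ and $\mathrm O(\log\log q/\log q)$, where $q$ bounds either the exchangeability $\mu$ or the size ratio $\rho$ of the instance.

We close this gap and determine the reciprocal of the optimal worst-case robustness up to an additive constant. In particular, this robustness equals
$$\frac{\ln\ln q+\ln\ln\ln q+2+o(1)}{\ln q}\qquad(q\to\infty).$$
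Our strategy is computable in polynomial time. It requires only that the rank quotient be at least $1/q$, which is weaker than either $\mu\le q$ or $\rho\le q$. For $d$ knapsack constraints and $\rho\le q$, we prove that a strategy exists whose reciprocal robustness exceeds the one-constraint bound by $\mathrm O(\log d+\log\log q)$ at most. For general independence systems, no guarantee in terms of the rank quotient alone can exceed that of the greedy algorithm, even with randomization.

*Keywords:* Cardinality robustness, Randomized strategy, Knapsack problem, Rank quotient

## 1. Introduction

### 1.1. Cardinality robustness in independence systems

Hassin and Rubinstein [4] initiated the search for solutions that remain good under every cardinality bound. An *independence system* $(E,\mathcal F)$ consists of a finite set of items and a nonempty family of *feasible* sets that is closed under taking subsets. Fix a nonzero profit vector $p\in\mathbf R_+^E$, and write $p(X)=\sum_{e\in X}p_e$. We use the same notation for other vectors. For $S\subseteq E$ and an integer $k\ge0$, put
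$$\mathrm{opt}_k(S)=\max\{p(X)\mid X\subseteq S,\ X\in\mathcal F,\ |X|\le k\}.$$
Let $X(k)$ consist of the $\min\{k,|X|\}$ most profitable items of $X$. A feasible set $X$ is *$\alpha$-robust* if $p(X(k))\ge\alpha\,\mathrm{opt}_k(E)$ for all $k$. We assume throughout that all singletons are feasible and that $E$ is not.

Three parameters appear in the known guarantees.

- The *rank quotient* $r(\mathcal F)$ is the least value of $|X|/|Y|$, where $X$ and $Y$ are maximal feasible subsets of a common nonempty set $S\subseteq E$.
- The *exchangeability* $\mu(\mathcal F)$ is the least integer $\mu$ with the following property. For all $X,Y\in\mathcal F$ and $e\in Y-X$, the set $X\cup\{e\}$ can be made feasible by deleting at most $\mu$ items of $X-Y$.
- The *size ratio* is $\rho(\mathcal F)=a_{\max}/a_{\min}$. Here $a_{\max}$ is the largest size of a feasible set, and $a_{\min}+1$ is the smallest size of an infeasible set.

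The greedy algorithm scans the items in nonincreasing order of profit and accepts every item that preserves feasibility. Jenkyns [5] and Korte and Hausmann [10] proved that, for any nonnegative profits and any tie-breaking, it obtains at least $r(\mathcal F)$ times the optimal profit. Its output is in fact $r(\mathcal F)$-robust [4]. Kakimura and Makino [6] proved that a $(1/\sqrt{\mu(\mathcal F)})$-robust solution always exists.

A *knapsack instance* has weights $w\in\mathbf R_+^E$ and a capacity, which we normalize to $1$. Its feasible family is $\mathcal F=\{X\mid w(X)\le1\}$. Kakimura, Makino, and Seimi [7] gave a fully polynomial-time approximation scheme (FPTAS) for finding a most robust knapsack solution.

### 1.2. Randomized strategies

A *randomized strategy* is a random feasible set $X$. It is $\alpha$-robust if
$$\mathbf E[p(X(k))]\ge\alpha\,\mathrm{opt}_k(E)\qquad\text{for all }k.$$
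This model is due to Matuschke, Skutella, and Soto [11], who obtained robustness $1/\ln4$ for a class that includes matchings and matroid intersection.

The work closest to ours is that of Kobayashi and Takazawa [9]. For knapsack instances, they designed strategies with robustness $\Omega(1/\log\mu)$ and $\Omega(1/\log\rho)$. They also constructed instances on which every strategy has robustness $\mathrm O(\log\log\mu/\log\mu)$ and $\mathrm O(\log\log\rho/\log\rho)$. For general independence systems, they showed that $\Theta(1/\log\rho)$ is the correct order. Their open problems include closing the gap for the knapsack problem and finding bounds in terms of the rank quotient.

Kawase and Sumita [8] later gave an FPTAS for the most robust randomized strategy of a given knapsack instance. This does not determine how robust that strategy is. To our knowledge, the worst-case knapsack bounds of [9] have not been improved.

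### 1.3. Our results

We answer both of these questions. For $c\ge3$ and $q\ge1$, define
$$\Lambda(c)=\min_{0<s<1}\frac{\ln(c/s^2)}{(1-s)^2},\qquad \kappa(q)=\min\{c\ge3\mid c\,\Lambda(c)\ge\ln q\}.\tag{1}$$
Choose any one of the parameters $\mu$, $\rho$, and $1/r$. Let $\alpha(q)$ be the infimum of the best randomized robustness over the knapsack instances in which this parameter is at most $q$. Our main result (Theorems 2 and 8, with Proposition 3) is that
$$\kappa(q)-1\ \le\ \frac1{\alpha(q)}\ \le\ \kappa(q)+61\tag{2}$$
whenever $q$ is large enough that $\kappa(q)>3$. It follows that
$$\alpha(q)=\frac{\ln\ln q+\ln\ln\ln q+2+o(1)}{\ln q}.\tag{3}$$
The strategy behind (2) is found in polynomial time. It improves both knapsack guarantees of [9] by a factor of order $\log\log q$. The gain is larger on some instances, because $1/r$ can stay bounded while both $\mu$ and $\rho$ tend to infinity.

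As in [9], we start from optimal solutions for a growing sequence of cardinality bounds. The strategies of [9] select one of these solutions at random, whereas we pack a fraction of each into the same knapsack. The bounds and the fractions are read off from tangent lines to the value function of the linear relaxation. Combining optimal solutions of growing size and decreasing profit per item is also a familiar idea in incremental maximization [1, 2].

We obtain three further results.

- If every weight is at most $1-\gamma$ and $r\ge1/q$, then a single knapsack solution has robustness $\gamma/(\kappa(q)+19)$ (Corollary 9).
- For $d$ knapsack constraints with $\rho\le q$, a strategy with reciprocal robustness at most $\kappa(q)+\mathrm O(\log(d\,\kappa(q)))$ exists (Theorem 10).
- For general independence systems with rank quotient at least $r$, the optimal worst-case randomized robustness is exactly $r$ (Theorem 11 together with [4]).

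### 1.4. Organization of the paper

Section 2 estimates $\kappa$, proves the upper bound on robustness, and compares the three parameters. The matching strategy is constructed in § 3. Multiple constraints and general independence systems are treated in § 4, and § 5 lists some remaining questions.

## 2. Upper Bounds on Robustness

We first record the properties of the functions in (1). The minimum defining $\Lambda$ is attained, since the objective diverges at both ends of the interval. As a function of $\ln c>0$, this minimum is an infimum of increasing affine functions, so it is nondecreasing, concave, and continuous. Hence $\kappa$ is well defined, and $c\Lambda(c)=\ln q$ whenever $c=\kappa(q)>3$.

**Lemma 1.** *The following hold.*

*(a) For $c\ge3$ and $s,b\in(0,1]$, we have $(1-s)(1-b)\Lambda(c)\le\ln(c/(sb))$.*

*(b) For $c\ge3$, we have $\Lambda(c)\ge\ln c+2\ln\ln c+2$. The difference of the two sides tends to $0$ as $c\to\infty$.*

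*(c) As $q\to\infty$, we have $(\ln q)/\kappa(q)=\ln\ln q+\ln\ln\ln q+2+o(1)$.*

*Proof.* Part (a) follows from $(1-s)(1-b)\le(1-\sqrt{sb})^2$.

For (b), put $\ell=\ln c$. The inequalities $(1-s)^{-2}\ge1+2s$ and $s\ell\ge1+\ln(s\ell)$ give
$$\frac{\ell+2\ln(1/s)}{(1-s)^2}\ge\ell+2\ln(1/s)+2s\ell\ge\ell+2\ln\ell+2.$$
At $s=1/\ell$, the left side is $\ell+2\ln\ell+2+\mathrm O((\ln\ell)/\ell)$.

For (c), put $L=\ln q$ and $c=\kappa(q)$, so that $L=c\Lambda(c)$ for large $q$. By (b), $\Lambda(c)\sim\ln c\sim\ln L$. Thus $\ln c=\ln L-\ln\ln L+o(1)$ and $\ln\ln c=\ln\ln L+o(1)$. Substituting these into (b) proves (c). □

Since $1/(\kappa+\mathrm O(1))=1/\kappa+\mathrm O(\kappa^{-2})$ and $\kappa(q)^{-2}=o(1/\ln q)$, Lemma 1(c) shows that (2) implies (3).

The next proof uses the construction and averaging argument of [9, Theorem 1]. The new ingredient is the choice of the two growth rates, one for the number of items and one for their total profit.

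**Theorem 2.** *If $\kappa(q)>3$, then there is a knapsack instance with $\mu,\rho,1/r\le q$ on which every randomized strategy has robustness at most $1/(\kappa(q)-1)$.*

*Proof.* Let $c=\kappa(q)$, and let $s$ attain the minimum defining $\Lambda(c)$. Put $M=\lfloor c/s^2\rfloor$ and $T=\lfloor\ln q/\ln M\rfloor$. Since $\ln q=c\Lambda(c)$, we have
$$sM\ge\frac{c-1}{s}>1,\qquad T+1\ge\frac{\ln q}{\ln(c/s^2)}=\frac{c}{(1-s)^2}.\tag{4}$$
For $i=0,\dots,T$, create $M^i$ items of type $i$, each with weight $M^{-i}$ and profit $(sM)^{-i}$. A feasible set has at most $M^T\le q$ items, so all three parameters are at most $q$. The items of type $i$ form a feasible set with profit $s^{-i}$.

Let $X$ be an $\alpha$-robust strategy, and let $\xi_j$ be the expected total weight of its items of type $j$. Then $\sum_j\xi_j\le1$. Every item of type greater than $i$ has profit at most $(sM)^{-i-1}$. Therefore
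$$\alpha s^{-i}\le\mathbf E[p(X(M^i))]\le\sum_{j\le i}\xi_js^{-j}+M^i(sM)^{-i-1}.$$
Multiply by $s^i$ and average over $i=0,\dots,T$. By (4),
$$\alpha\le\frac1{(T+1)(1-s)}+\frac1{sM}\le\frac{1-s}{c}+\frac{s}{c-1}\le\frac1{c-1}.\qquad\square$$

For the positive result it suffices to consider the rank quotient, by the following comparison. The inequality involving $\mu$ is well known; see [11].

**Proposition 3.** *Every independence system satisfies $1/r\le\min\{\mu,\rho\}$.*

*Proof.* Let $X$ and $Y$ be maximal feasible subsets of $S$. If $S$ is feasible, then $X=Y$. Otherwise $|X|\ge a_{\min}$ and $|Y|\le a_{\max}$. In both cases $|Y|\le\rho|X|$.

Next, insert the items of $X-Y$ into $Y$ one by one, each time restoring feasibility by deleting at most $\mu$ items outside $X$. The final set contains $X$, and so equals $X$ by maximality. Thus $|Y-X|\le\mu|X-Y|$. Since $\mu\ge1$, we obtain $|Y|\le\mu|X|$. □

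The two sides can be far apart. Take two items of weight $2/3$ and $3M$ items of weight $1/(3M)$. Then $\rho=3M$ and $\mu\ge2M$. If $S$ contains at most $M$ light items, its maximal feasible subsets have equal size. Otherwise their sizes lie between $M+1$ and $3M$. Hence $1/r\le3$.

## 3. Randomized Strategies

We construct a robust fractional solution, first in terms of $\rho$ (§ 3.1) and then in terms of $r$ (§ 3.2). We round it in § 3.3.

For $S\subseteq E$, let $a_{\min}(S)$, $a_{\max}(S)$, and $\rho(S)$ refer to the restriction of the system to $S$. When $S$ is feasible, we set $\rho(S)=1$. Vectors on $S$ are extended to $E$ by zeros, and $\chi_X$ is the incidence vector of $X$. For $x\in\mathbf R_+^S$, define
$$v_k(x)=\max\{p\cdot z\mid 0\le z\le x,\ z(S)\le k\}.$$
We call $x$ *$\alpha$-robust for $S$* if $v_k(x)\ge\alpha\,\mathrm{opt}_k(S)$ for all integers $k\ge0$. The value $v_k(x)$ is nondecreasing in $k$ and $x$, and
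$$v_k(\theta x)\ge\theta v_k(x)\quad(0\le\theta\le1),\qquad v_{k+k'}(x+x')\ge v_k(x)+v_{k'}(x').\tag{5}$$
Suppose that $x$ and $x'$ are $\alpha$-robust for disjoint sets $S$ and $S'$. Then $x+x'$ is $\alpha$-robust for $S\cup S'$. To see this, split an optimal solution between $S$ and $S'$, and apply (5) to the sizes of the two parts.

### 3.1. A fractional solution in terms of $\rho$

The following lemma holds for every independence system.

**Lemma 4.** *Let $c\ge3$ and $S\subseteq E$. Let $P\subseteq[0,1]^S$ be a polytope that contains $\chi_X$ for every feasible $X\subseteq S$, and suppose that $y(S)\le2a_{\max}(S)$ for all $y\in P$. Then some nonnegative combination $x$ of points of $P$ is $(1/c)$-robust for $S$ and has coefficient sum at most*
$$\frac1{c-1}\left(\frac{\ln\rho(S)}{\Lambda(c)}+4\right).$$

*Proof.* If $S$ is feasible, take $x=\chi_S/c$. If $p$ vanishes on $S$, take $x=0$. Otherwise define, for real $K\ge0$,
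$$f(K)=\max\{p\cdot y\mid y\in P,\ y(S)\le K\}.$$
This function is concave, nondecreasing, and piecewise linear, with $f(0)=0$. It is constant for $K\ge2a_{\max}(S)$, and $f(k)\ge\mathrm{opt}_k(S)$ for integers $k$.

**Construction.** Start with $K_0=a_{\min}(S)$. Given $K_i$, let $\sigma_i$ be the right derivative of $f$ at $K_i$, and put
$$f_i=f(K_i)>0,\qquad s_i=\sigma_iK_i/f_i,\qquad h_i=f_i-\sigma_iK_i=(1-s_i)f_i.$$
Concavity gives $0\le s_i\le1$ and
$$f(K)\le h_i+\sigma_iK\qquad(K\ge0).\tag{6}$$
If $\sigma_i=0$, set $m=i$ and stop. Otherwise let $K_{i+1}$ be the largest $K$ with $f(K)\ge\sigma_iK/c$. It exists and is at least $K_i$, because $K_i$ satisfies this inequality and $f$ is bounded and continuous. Equality holds at $K_{i+1}$, so
$$\frac{f_{i+1}}{K_{i+1}}=\frac{\sigma_i}{c},\qquad \frac{K_{i+1}}{K_i}=\frac{c}{s_i}\cdot\frac{f_{i+1}}{f_i}\ge c.\tag{7}$$
In particular, the process stops.

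For $i\ge1$, applying (6) at $K_{i-1}$ gives $h_i\ge f_{i-1}-\sigma_iK_{i-1}\ge h_{i-1}$. Put $h_{-1}=0$ and
$$\delta_i=\frac{h_i-h_{i-1}}{(c-1)f_i}\in\Big[0,\frac1{c-1}\Big]\qquad(0\le i\le m).$$
Let $y^i\in P$ attain $f(K_i)$. For $y^0$ we choose the incidence vector of the $a_{\min}(S)$ most profitable items of $S$. Define
$$x=\frac{y^0}{c-1}+\sum_{i=1}^m\delta_iy^i\ \ge\ \sum_{i=0}^m\delta_iy^i.$$

**Robustness.** If $k\le K_0$, then $v_k(y^0)=\mathrm{opt}_k(S)$, and (5) gives $v_k(x)\ge\mathrm{opt}_k(S)/c$.

Suppose that $k>K_0$. Put $n_j=\sum_{i=0}^j\delta_iK_i$. Since $n_0\le K_0$, there is a largest $j\le m$ with $n_j\le k$. Let
$$z=\sum_{i=0}^j\delta_iy^i+\frac{k-n_j}{K_{j+1}}\,y^{j+1},$$
where the last term is omitted if $j=m$. The choice of $j$ ensures that $0\le z\le x$ and $z(S)\le k$. By (7), or by $\sigma_m=0$ when $j=m$,
$$p\cdot z=\frac{h_j}{c-1}+\frac{(k-n_j)\sigma_j}{c}.$$
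For $i\le j$ we have $\sigma_jK_i\le\sigma_iK_i\le f_i$. Hence $\sigma_jn_j\le\sum_{i\le j}\delta_if_i=h_j/(c-1)$. Together with (6), this gives
$$v_k(x)\ge\frac{h_j}{c-1}-\frac{h_j}{c(c-1)}+\frac{\sigma_jk}{c}=\frac{h_j+\sigma_jk}{c}\ge\frac{f(k)}{c}.$$

**Coefficient sum.** The coefficients with indices $0$, $1$, $m-1$, and $m$ contribute at most $4/(c-1)$. We may thus assume $m\ge4$, and it remains to bound $\sum_{i=2}^{m-2}\delta_i$.

We have $\sigma_1\le f_1/K_1=\sigma_0/c\le f_0/(cK_0)$, and therefore
$$h_1\ge f_0-\sigma_1K_0\ge(1-1/c)f_0>0.$$
For $2\le i\le m-2$, put $b_i=h_{i-1}/h_i\in(0,1]$. Lemma 1(a) yields
$$(c-1)\delta_i=(1-s_i)(1-b_i)\le\frac1{\Lambda(c)}\ln\frac{c}{s_ib_i}.\tag{8}$$
The bound on $h_1$ and the second identity in (7) give
$$\prod_{i=2}^{m-2}\frac1{b_i}=\frac{h_{m-2}}{h_1}\le\frac{f_{m-1}}{(1-1/c)f_0},\qquad
\prod_{i=2}^{m-2}\frac c{s_i}\le\frac1{c^2}\prod_{i=0}^{m-2}\frac c{s_i}=\frac{K_{m-1}f_0}{c^2K_0f_{m-1}}.$$
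Since $\sigma_{m-1}>0$, we have $K_{m-1}<2a_{\max}(S)$. Consequently
$$\prod_{i=2}^{m-2}\frac{c}{s_ib_i}\le\frac{2\rho(S)}{c(c-1)}\le\rho(S).$$
Summing (8) completes the proof. □

### 3.2. A fractional solution in terms of the rank quotient

In the rest of § 3, the system is defined by a knapsack instance. A bound on $1/r$ does not bound $\rho$. We show, however, that after one feasible set is removed, the items fall into two groups whose size ratios have a small *product*. The removed set consists of light items, which also receive separate treatment in [9, § 3.2].

**Lemma 5.** *Suppose that $r(\mathcal F)\ge1/q$, and put $J=\lceil\log_2(4q)\rceil$. Every $S\subseteq E$ can be partitioned into possibly empty sets $B,S_1,S_2$ such that $B$ is feasible and*
$$\rho(S_1)\,\rho(S_2)\le4qJ.$$
*The partition can be computed in polynomial time without knowing $q$.*

*Proof.* Put $Q=4qJ$. If $S$ is feasible, take $B=S$. Otherwise list $S$ in nondecreasing order of weight, let $B$ be the longest feasible prefix, and let $u>0$ be the weight of the next item $e^*$. All items of $S-B$ have weight at least $u$.

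Introduce auxiliary profits $g_e=\min\{w_e,u\}$. Since $g(B)+g_{e^*}=w(B)+u>1$, some feasible subset of $S$ has auxiliary profit greater than $1/2$.

Now scan all of $S$ in nonincreasing order of weight, accepting each item that fits, and let $G$ be the accepted set. This is an execution of the greedy algorithm for $g$. Restriction to $S$ does not decrease the rank quotient, so the greedy guarantee [5, 10] gives
$$g(G)\ge\frac1{2q}.$$

Call a maximal block of consecutively accepted items a *run*. Suppose that a run is followed by a rejected item. The capacity left after the run is less than the weight of that item, which is at most the total weight of the run. Thus the run uses more than half of the capacity that was available at its start. It follows that the runs after the $J$th have total weight at most $2^{-J}\le1/(4q)$.

The first $J$ runs therefore have total auxiliary profit at least $1/(4q)$. Let $R$ be a run maximizing $g(R)$. Then $g(R)\ge1/Q$, and so
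$$w(R)\ge1/Q,\qquad u|R|\ge1/Q.\tag{9}$$
Put $t=\lfloor1/w(R)\rfloor$, so that $1\le t\le Q$. Let $S_1$ consist of the items of $S-B$ scanned before $R$, and let $S_2=S-B-S_1$.

If any item is scanned before $R$, then the one immediately preceding $R$ is rejected, and so it weighs more than $w(R)$. Hence every item of $S_1$ weighs more than $w(R)$. Thus $a_{\max}(S_1)\le t$, and $\rho(S_1)\le t$.

The run $R$ consists of the $|R|$ heaviest items from its position onward. Hence any set of at most $|R|$ items of $S_2$ weighs at most $w(R)$, and any set of at most $t|R|$ items of $S_2$ is feasible. Also $a_{\max}(S_2)\le1/u$. If $S_2$ is infeasible, then (9) gives
$$\rho(S_2)\le\frac1{ut|R|}\le\frac Qt.$$
If $S_2$ is feasible, then $\rho(S_2)=1\le Q/t$ as well. □

For $c\ge3$ and $S\subseteq E$, define
$$\Delta(c)=\frac{c+11}{c-1},\qquad P(S)=\{y\in[0,1]^S\mid w\cdot y\le1\}.$$

**Lemma 6.** *Suppose that $r(\mathcal F)\ge1/q$ and $c\ge\kappa(q)$. For every $S\subseteq E$, there is a vector $x\in\Delta(c)P(S)$ that is $(1/c)$-robust for $S$.*

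*Proof.* Take the partition from Lemma 5. For $i=1,2$, the polytope $P(S_i)$ satisfies the hypothesis of Lemma 4. This is clear if $S_i$ is feasible. Otherwise the $a_{\max}(S_i)+1$ lightest items of $S_i$ weigh more than $1$, so every $y\in P(S_i)$ has $y(S_i)<a_{\max}(S_i)+1\le2a_{\max}(S_i)$.

Let $x^i$ be the vector given by Lemma 4 for $S_i$, and put $x=x^1+x^2+\chi_B/c$. By the observation after (5), $x$ is $(1/c)$-robust for $S$. Writing $\Lambda=\Lambda(c)$, we see that $x$ is a nonnegative combination of points of $P(S)$ with coefficient sum at most
$$\frac1{c-1}\left(\frac{\ln q+\ln(4J)}{\Lambda}+9\right).\tag{10}$$
We have $\ln q\le c\Lambda$, and Lemma 1(b) gives $\Lambda\ge\ln c+2\ge3$. Therefore $J\le3+c\Lambda/\ln2\le2c\Lambda$, and
$$\ln(4J)\le\ln8+\ln c+\ln\Lambda\le\ln8+(\Lambda-2)+(\Lambda-1)\le2\Lambda.$$
So (10) is at most $\Delta(c)$. The lemma follows because $P(S)$ is convex and contains $0$. □

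### 3.3. A $1/(\kappa(q)+61)$-robust strategy

A fractional solution can be rounded for all cardinalities at once, at the cost of one extra item.

**Lemma 7.** *Let $x\in[0,1]^S$, and suppose that all weights in $S$ are at most $\eta\ge0$. In polynomial time one can find $X\subseteq S$ such that $w(X)\le w\cdot x+\eta$ and $p(X(k))\ge v_k(x)$ for all $k$.*

*Proof.* Order $S$ as $e_1,\dots,e_n$ by nonincreasing profit, and put $I_l=\{e_1,\dots,e_l\}$. Consider the constraints
$$z\in[0,1]^S,\qquad z(I_l)\ge\lfloor x(I_l)\rfloor\quad(l=1,\dots,n).\tag{11}$$
Their matrix is an interval matrix and hence totally unimodular, so they define an integral polytope. This polytope contains $x$. Minimizing the weight over it gives a set $Z$ such that $\chi_Z$ satisfies (11) and $w(Z)\le w\cdot x$.

Obtain $X$ from $Z$ by adding the first item outside $Z$, if there is one. For each $l$, either $I_l\subseteq Z$ or the added item lies in $I_l$. In both cases $|X\cap I_l|\ge x(I_l)$.

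Put $p_{e_{n+1}}=0$. Whenever $0\le z\le x$ and $z(S)\le k$, we have
$$p\cdot z=\sum_{l=1}^n(p_{e_l}-p_{e_{l+1}})\,z(I_l)\le\sum_{l=1}^n(p_{e_l}-p_{e_{l+1}})\min\{k,|X\cap I_l|\}=p(X(k)).\qquad\square$$

We apply this rounding to the light items, and use randomness only for the heavy ones.

**Theorem 8.** *Let $q\ge1$. Every knapsack instance with $r(\mathcal F)\ge1/q$ has a randomized strategy with robustness at least*
$$\frac1{\kappa(q)+61}.$$
*In particular, this holds if $\mu(\mathcal F)\le q$ or $\rho(\mathcal F)\le q$. The strategy is supported on at most $|E|+1$ solutions. For rational input, it can be computed in polynomial time without knowing $q$.*

*Proof.* Let $c=\lceil\kappa(q)\rceil$ and $\Delta=\Delta(c)$. Put $H=\{e\mid w_e>1/c\}$ and $S=E-H$. Let $x$ be the vector given by Lemma 6 for $S$, and let $y$ maximize $p\cdot y$ over $P(H)$. Since $y(H)\le c\,w\cdot y\le c$, the following strategy is well defined.

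> **Strategy.** Choose $D=\{e\}$ with probability $y_e/c$ for each $e\in H$, and choose $D=\emptyset$ with the remaining probability. Put
> $$\theta=\frac{\max\{0,\ 1-w(D)-1/c\}}{\Delta}.$$
> If $\theta=0$, let $X_D=\emptyset$. Otherwise let $X_D\subseteq S$ be obtained by applying Lemma 7 to $\theta x$. Output $X=D\cup X_D$.

**Feasibility.** If $\theta=0$, then $X=D$ is feasible. Otherwise $\theta x\in(1-w(D)-1/c)P(S)\subseteq[0,1]^S$. Lemma 7 with $\eta=1/c$ then gives $w(X_D)\le1-w(D)$.

**Robustness.** We have $\mathbf E[w(D)]=w\cdot y/c\le1/c$, so $\mathbf E[\theta]\ge(1-2/c)/\Delta$. Fix $k$, let $O$ attain $\mathrm{opt}_k(E)$, and put $k_1=|O\cap H|$ and $k_2=|O\cap S|$. Then
$$p(X(k))\ge p(D(k_1))+p(X_D(k_2)).$$
The first term has expectation at least $p(O\cap H)/c$. This is trivial if $k_1=0$, and otherwise the expectation is $p\cdot y/c$. For the second term, Lemma 7 and (5) give
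$$\mathbf E[p(X_D(k_2))]\ge\mathbf E[\theta]\,v_{k_2}(x)\ge\frac{1-2/c}{c\Delta}\,p(O\cap S).$$
Hence the reciprocal of the robustness is at most
$$\frac{c\Delta}{1-2/c}=\frac{c^2(c+11)}{(c-1)(c-2)}=c+14+\frac{40c-28}{(c-1)(c-2)}\le c+60.\tag{12}$$
The last inequality is equivalent to $(c-3)(46c-40)\ge0$. Finally, $c+60\le\kappa(q)+61$.

**Running time.** Fix an integer $c\ge3$, and consider Lemma 4 for one of the polytopes $P(S_1)$ and $P(S_2)$. By (7), it takes $\mathrm O(\log|E|)$ steps. Each step uses only linear programming:

- $y^i$ is an optimal solution of the program defining $f(K_i)$;
- $\sigma_i$ is the least optimal dual multiplier of its cardinality constraint;
- $K_{i+1}$ is the maximum of $K$ over points $y$ of the polytope with $\sum_e y_e\le K$ and $p\cdot y\ge\sigma_iK/c$.

Every breakpoint of $f$ is the image of a vertex of the polytope under $y\mapsto(\sum_ey_e,\,p\cdot y)$. So all slopes of $f$, and hence all $K_i$, have polynomial encoding length independently of $i$.

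If $q$ is unknown, carry out the construction of Lemma 6 for $c=3,4,\dots$, each time with $S=\{e\mid w_e\le1/c\}$. This construction does not use $q$, and it always returns a $(1/c)$-robust vector. Stop when its coefficient sum is at most $\Delta(c)$. By the proof of Lemma 6, this happens for some $c\le\lceil\kappa(1/r)\rceil\le\lceil\kappa(q)\rceil$, and the analysis leading to (12) applies to that $c$. Since $1/r\le|E|$, only $\mathrm O(\log|E|)$ values are tried. □

Theorems 2 and 8 establish (2). If no item nearly fills the knapsack, robustness of order $\log\log q/\log q$ is available even to a deterministic strategy.

**Corollary 9.** *Let $0<\gamma<1$. If a knapsack instance satisfies $r(\mathcal F)\ge1/q$ and $w_e\le1-\gamma$ for all $e$, then it has a solution with robustness at least $\gamma/(\kappa(q)+19)$.*

*Proof.* Apply Lemma 6 to $E$ with $c=\lceil\kappa(q)\rceil$, and round $\gamma x/\Delta(c)$ by Lemma 7. The resulting set has weight at most $\gamma+(1-\gamma)=1$. Its robustness is at least $\gamma/(c\Delta(c))$, and $c\Delta(c)=c+12+12/(c-1)\le c+18$. □

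## 4. Extension to General Independence Systems

We first allow several knapsack constraints. We use the following result of Kobayashi and Takazawa [9, Theorem 4 and its proof]: every independence system has a strategy with robustness at least $1/(\lceil\log_2\rho\rceil+1)$. Our rounding step is a standard count of the fractional coordinates of a vertex, as in [3].

**Theorem 10.** *Let $w^1,\dots,w^d\in\mathbf R_+^E$ and $\mathcal F=\{X\mid w^j(X)\le1\text{ for all }j\}$. If $\rho(\mathcal F)\le q$, then there is a randomized strategy with robustness at least*
$$\frac1{\kappa(q)+\log_2(d^2\kappa(q))+17}.$$

*Proof.* Put $c=\kappa(q)$ and $\eta=1/((2d+1)c)$. Let $S$ consist of the items whose $d$ weights are all at most $\eta$, and let $H=E-S$.

A feasible subset of $H$ has at most $d/\eta\le3d^2c$ items. By the result quoted above, the restriction to $H$ has a $(1/c_H)$-robust strategy, where $c_H=\log_2(d^2c)+4$. If $H$ is feasible, we simply choose $H$.

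For $S$, apply Lemma 4 with $P$ the convex hull of the incidence vectors of its feasible subsets. Since $\rho(S)\le\rho(\mathcal F)\le q$, the coefficient sum is at most $(c+4)/(c-1)$. After scaling and using (5), we obtain a vector $x\in(1-1/c)P$ that is $(1/c_S)$-robust for $S$, where
$$c_S=\frac{c^2(c+4)}{(c-1)^2}=c+6+\frac{11c-6}{(c-1)^2}\le c+13.$$

Add to (11) the constraints $w^j\cdot z\le w^j\cdot x$ for $j=1,\dots,d$. Let $z$ be a vertex of the resulting nonempty polytope, and let $N$ be its set of fractional coordinates. There are $|N|$ tight prefix or weight constraints whose restrictions to $N$ are linearly independent.

The prefix constraints among them correspond to a chain of distinct nonempty subsets of $N$, and $z$ has an integer sum on each of these subsets. The first subset therefore has at least two elements, and each later subset adds at least two more. Thus $|N|\le|N|/2+d$, that is, $|N|\le2d$.

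Round $z$ up and add the first missing item in profit order, if there is one. The resulting set $X_S$ satisfies
$$w^j(X_S)\le1-1/c+(2d+1)\eta=1\qquad(j=1,\dots,d).$$
Exactly as in Lemma 7, $p(X_S(k))\ge v_k(x)\ge\mathrm{opt}_k(S)/c_S$ for all $k$.

Choose $X_S$ with probability $c_S/(c_S+c_H)$, and otherwise use the strategy for $H$. For every $k$, the expected profit of the best $k$ items is at least
$$\frac{\mathrm{opt}_k(S)+\mathrm{opt}_k(H)}{c_S+c_H}\ge\frac{\mathrm{opt}_k(E)}{c_S+c_H}.\qquad\square$$

Together with Theorem 2, this shows that (3) remains valid for the parameter $\rho$ under $d$ constraints, provided that $\ln d=o(\ln q/(\ln\ln q)^2)$.

An additive term of order $\log d$ cannot be avoided in general. The systems of [9, Theorem 10] have $\mathrm O(\rho)$ items and admit only robustness $\mathrm O(1/\log\rho)$. They are defined by forbidding pairs of items, and hence by $d=\mathrm O(\rho^2)$ knapsack constraints, while $\kappa(\rho)=o(\log\rho)$.

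Finally, we show that the dependence on the rank quotient in Theorem 8 does not extend to arbitrary systems. The construction modifies that of [9, Theorem 10] by allowing a fixed fraction of every later type.

**Theorem 11.** *For every $r\in(0,1)$ and $\varepsilon>0$, there are an independence system with $r(\mathcal F)\ge r$ and a profit vector for which every randomized strategy has robustness less than $r+\varepsilon$.*

*Proof.* Choose a rational $\beta$ with $r<\beta<\min\{1,r+\varepsilon/2\}$, and a positive integer $b$ such that $\beta b$ is an integer. Choose integers $M,T\ge2$ with
$$\beta(1-M^{-2})\ge r,\qquad \frac2{M-1}+\frac1{T+1}\le\frac\varepsilon2.$$
For $i=0,\dots,T$, let $E_i$ consist of $n_i=bM^{2i}$ items of type $i$, each with profit $M^{-i}$. For a nonempty set $X$, let $\tau(X)$ be the smallest type occurring in $X$. Declare $X$ feasible if it is empty or
$$|X\cap E_j|\le\beta n_j\qquad\text{for all }j>\tau(X).$$
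Deleting items does not decrease $\tau$, so this is an independence system.

To bound the rank quotient, let $X$ be a maximal feasible subset of a nonempty set $S$, and put $i=\tau(X)$. By maximality, $X$ contains $S\cap E_i$, and $|X\cap E_j|=\min\{|S\cap E_j|,\beta n_j\}$ for $j>i$. Hence $S$ has at most $|X|/\beta$ items of type at least $i$.

If $S$ also has an item of smaller type, then $|X\cap E_i|>\beta n_i$, since otherwise that item could be added to $X$. The number of such items is then at most $n_i/(M^2-1)\le|X|/(\beta(M^2-1))$. In either case,
$$|X|\ge\beta(1-M^{-2})|S|\ge r|S|,$$
which proves $r(\mathcal F)\ge r$.

Now let $X$ be any randomized strategy. Some type $i$ has $\Pr[X\ne\emptyset,\ \tau(X)=i]\le1/(T+1)$. The set $E_i$ is feasible, so $\mathrm{opt}_{n_i}(E)\ge bM^i$. The contributions to $p(X(n_i))$ are bounded as follows.

- Types smaller than $i$ contribute at most $bM^i/(M-1)$.
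- Types larger than $i$ contribute at most $n_iM^{-i-1}=bM^i/M$.
- Type $i$ contributes at most $bM^i$ if $\tau(X)=i$, and at most $\beta bM^i$ otherwise.

The robustness is therefore at most $\beta+1/(T+1)+2/(M-1)<r+\varepsilon$. □

Thus the $r$-robustness of the greedy solution [4] is the best possible guarantee for general independence systems in terms of $r$ alone.

## 5. Concluding Remarks

For knapsack instances in which one of $\mu$, $\rho$, and $1/r$ is at most $q$, the reciprocal of the optimal worst-case robustness is $\kappa(q)+\mathrm O(1)$. For general independence systems with $1/r\le q$, it is exactly $q$.

We have not optimized the additive constant in (2). By (12), the constant $61$ can be replaced by $15+o(1)$ as $q\to\infty$, and it would be interesting to know whether $1/\alpha(q)-\kappa(q)$ converges. Theorem 10 is an existence result in terms of $\rho$. We leave open an efficient version for unbounded $d$, as well as the dependence on $d$ when only the rank quotient is bounded.
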